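# A Sharp Threshold for Variable Fixing on Nonseparable Continuous Quadratic Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel's variable fixing algorithm computes exact projections onto a continuous knapsack set in any diagonal norm. Run in the norm of a positive definite matrix $Q$, it still returns a feasible point. We study its worst-case distance ratio over problems with at most $n$ variables in which $Q$ is within a factor $\kappa$ of a diagonal matrix. If $n\to\infty$ and $\log\kappa\,\log n\to s$, this ratio tends to $\sec(s/2\pi)$ for $s<\pi^2$, and to infinity for $s\ge\pi^2$. For unit weights and $\operatorname{cond}(Q)\le\kappa$, the same law holds with $\log\log n$ in place of $\log n$. For every fixed $\kappa>1$, the worst-case ratio is exponential in $n$, and it is at least a power of $n$ on the standard simplex.

**Key Words.** Quadratic programming, variable fixing, projection onto a simplex, worst-case analysis, triangular truncation.

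## 1 Introduction

Consider the problem

$$\text{P:}\quad \min\quad f(x):=\tfrac12\|x-c\|_Q^2, \tag{1a}$$
$$\text{s.t.}\quad b^Tx=r, \tag{1b}$$
$$l\le x\le u. \tag{1c}$$

Here $Q$ is a symmetric positive definite $n\times n$ matrix, $\|x\|_Q^2:=x^TQx$, $b>0$, and the bounds may be infinite. We suppose that P is feasible and write $x^*$ for its solution.

For diagonal $Q$, Kiwiel (Ref. 1) proved that his version of the Bitran–Hax method (Ref. 2) finds $x^*$. The method minimizes $f$ with the bounds ignored, permanently fixes the variables on the side with the larger total violation, and repeats. Related methods appear in Refs. 3–6. Later work treats separable convex objectives (Ref. 7) and gives faster competitors and running time examples (Refs. 8–10). All these results concern separable objectives.

The statement of the method does not use separability, and it is natural to try it on a nearly diagonal Hessian. For any $Q$, at least one violated bound is active at the solution (Ref. 11). Fixing without release is also used as a heuristic for nonseparable problems, for instance in control allocation, where it is known to be inexact (Ref. 12). We know of no earlier estimate of its error in terms of the distance of $Q$ from the diagonal matrices.

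Let $\bar x$ be the output of the method in exact arithmetic. Its *ratio* is

$$R:=\|\bar x-c\|_Q\,/\,\|x^*-c\|_Q,$$

with $R:=1$ if $c$ is feasible. Among problems with at most $n$ variables, let

- $R(n,\kappa)$ be the supremum of $R$ when $D\preceq Q\preceq\kappa D$ for some diagonal $D$;
- $R_{\mathbf 1}(n,\kappa)$ be the supremum of $R$ when $b=\mathbf 1:=(1,\dots,1)$ and $\operatorname{cond}(Q)\le\kappa$.

A superscript $+$ restricts either class to $l=0$, $u=\infty$. Thus $R^+_{\mathbf 1}$ concerns projection onto a standard simplex. Kiwiel's theorem says that $R(n,1)=1$.

Our first result shows how far this theorem extends in an approximate form. For $s\in[0,\infty]$, let

$$\Phi(s):=\begin{cases}\sec\big(s/(2\pi)\big)&\text{if } s<\pi^2,\\ \infty&\text{if } s\ge\pi^2.\end{cases} \tag{2}$$

We prove that $R(n,\kappa_n)\to\Phi(s)$ whenever $\log\kappa_n\log n\to s$. All logarithms are natural.

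Second, unit weights allow much larger perturbations: $R_{\mathbf 1}(n,\kappa_n)\to\Phi(s)$ whenever $\log\kappa_n\log\log n\to s$.

Third, no fixed $\kappa>1$ gives a bound independent of the dimension. The quantity $R(n,\kappa)$ grows exponentially in $n$, and $R^+_{\mathbf 1}(n,\kappa)$ grows at least like a power of $n$. By comparison, simply replacing $Q$ by $D$ gives a ratio of at most $\sqrt\kappa$.

The logarithm comes from the norm of triangular truncation (Refs. 13–14), which also governs perturbations of Cholesky factors (Refs. 15–16). We borrow that estimate. The new steps are its application to the two-sided fixing rule and the construction of problems on which the rule attains it.

Section 2 collects facts about projections, and Section 3 describes the algorithm and its steps. Upper bounds are proved in Section 4 and matching examples are built in Section 5. Section 6 relates the results to other methods.

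## 2 Basic Properties of Projections

We write $\|\cdot\|$ and $\angle$ for Euclidean norms and angles, and $\Pi$ for the Euclidean projection onto the box (1c). The Karush–Kuhn–Tucker conditions give the following standard fact (see Ref. 1, Theorem 2.1).

**Fact 2.1.** For every $x$ there is a real $t$ with $b^T\Pi(x-tb)=r$. For each such $t$, the point $\Pi(x-tb)$ is the Euclidean projection of $x$ onto the feasible set of P.

The next estimate is known (Refs. 13–14). We include the usual averaging proof, since we need the block form.

**Lemma 2.1.** In a finite-dimensional inner product space, let $P_1,\dots,P_m$ be orthogonal projections with mutually orthogonal ranges and sum $I$. Every linear operator $H$ satisfies
$$\Big\|\sum_{j>k}P_jHP_k\Big\|\le(2+\pi^{-1}\log m)\,\|H\|.$$

**Proof.** We may assume $m\ge2$. Put $\omega_a:=(2a-1)\pi/m$ and
$$\chi(p):=\frac1m\sum_{a=1}^m\cot(\omega_a/2)\sin(p\omega_a).$$
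Then $\chi(p+1)-\chi(p)=m^{-1}\sum_a[\cos p\omega_a+\cos(p+1)\omega_a]$. Also $\sum_a\cos p\omega_a=0$ for integers $0<p<m$. Hence $\chi(p)=\operatorname{sgn}p$ for integers $|p|<m$.

The operator $U:=\sum_ke^{\mathrm ik\omega}P_k$ is unitary on the complexified space. Therefore
$$\sum_{j,k}\sin((j-k)\omega)\,P_jHP_k=(UHU^*-U^*HU)/(2\mathrm i)$$
has norm at most $\|H\|$. It follows that the norm of $\tilde H:=\sum_{j,k}\operatorname{sgn}(j-k)P_jHP_k$ is at most $\|H\|$ times
$$\frac1m\sum_{a=1}^m|\cot(\omega_a/2)|\le\frac4\pi\sum_{a\le m/2}\frac1{2a-1}\le\frac{4+2\log m}{\pi}.$$
The operator in the lemma equals $\frac12(H+\tilde H-\sum_kP_kHP_k)$, and the last sum has norm at most $\|H\|$. □

From now until the end of Section 4, we use the normalization

$$\kappa^{-1/2}I\preceq Q\preceq\kappa^{1/2}I,\qquad \varepsilon:=\kappa-1. \tag{3}$$

**Lemma 2.2.** Let $\mathbb R^n=W_1\supseteq\dots\supseteq W_{m+1}=\{0\}$ be subspaces. Let $h_k\in W_k\cap W_{k+1}^\perp$, not all zero, and let $\delta_k$ be the point of $h_k+W_{k+1}$ that is $Q$-orthogonal to $W_{k+1}$. Then
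$$\angle\Big(\sum_kh_k,\ \sum_k\delta_k\Big)\le\tfrac12\sqrt\kappa\,\log\kappa\,(2+\pi^{-1}\log m).$$

**Proof.** For $\tau\in[0,1]$, use the inner product $\langle x,z\rangle_\tau:=x^TQ^\tau z$. Let $P_k$ be the $\tau$-orthogonal projection onto the $\tau$-orthogonal complement of $W_{k+1}$ in $W_k$. Put $\delta_k(\tau):=P_kh_k\in h_k+W_{k+1}$ and $y(\tau):=\sum_k\delta_k(\tau)$. The smooth curve $y$ joins $\sum h_k$ to $\sum\delta_k$. It avoids $0$ because $P_ky=\delta_k(\tau)$.

Let $H:=\log Q$. It commutes with $Q^\tau$, so its $\tau$-operator norm is at most $\frac12\log\kappa$. Differentiating $\langle z,\delta_k(\tau)\rangle_\tau=0$ gives $\langle z,\delta_k'+H\delta_k\rangle_\tau=0$ for all $z\in W_{k+1}$. Since $\delta_k'\in W_{k+1}$, we obtain
$$y'=-\sum_{j>k}P_jHP_k\,y.$$
Lemma 2.1 bounds $\|y'\|_\tau/\|y\|_\tau$, and passing to Euclidean norms costs a factor of at most $\sqrt\kappa$. The angle is at most $\int_0^1\|y'\|/\|y\|\,d\tau$. □

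## 3 Variable Fixing with a General Hessian

The following method is Algorithm 3.1 of Ref. 1, applied to the objective (1a). The set $I_k$ indexes the free variables. The affine set $A_k$ consists of the solutions of (1b) whose other variables have their fixed values.

**Algorithm 3.1.**

**Step 0.** Let $I_1:=\{1,\dots,n\}$ and $k:=1$.

**Step 1.** Let $x^k$ minimize $f$ on $A_k$.

**Step 2.** Compute $\nabla_k:=\sum_{i\in I_k}b_i(l_i-x_i^k)_+$ and $\Delta_k:=\sum_{i\in I_k}b_i(x_i^k-u_i)_+$.

**Step 3.** If $\nabla_k=\Delta_k$, return $\bar x:=\Pi(x^k)$.

**Step 4.** If $\nabla_k>\Delta_k$ (a *lower* iteration), fix the variables in $F_k:=\{i\in I_k:x_i^k\le l_i\}$ at their lower bounds. Otherwise (an *upper* iteration), fix those in $F_k:=\{i\in I_k:x_i^k\ge u_i\}$ at their upper bounds.

**Step 5.** Let $I_{k+1}:=I_k\setminus F_k$ and repeat from Step 1 with $k+1$.

**Example 3.1.** Let $b=\mathbf 1$, $r=2$, $l=0$, $u=\infty$, $c=(-4,-1,7)$ and $Q=I+4vv^T$, where $v=(1,-1,0)$. The algorithm returns $\bar x=(0,0,2)$ with $f(\bar x)=39$. The solution is $x^*=(0,1,1)$, with $f(x^*)=36$.

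A positive diagonal change of variables does not affect $\nabla_k$, $\Delta_k$, $F_k$ or $R$. Neither does multiplying $Q$ by a positive scalar. Thus (3) involves no loss of generality in bounding $R(n,\kappa)$. For $R_{\mathbf 1}(n,\kappa)$ only the scalar is needed, so $b=\mathbf 1$ is preserved.

Let $X_k:=A_k\cap[l,u]$. Let $p^k$ be the *Euclidean* projection of $x^k$ onto $X_k$, and put $d_k:=\|p^k-x^k\|$. Let $b^k$ agree with $b$ on $I_k$ and vanish elsewhere, and put $q_k:=\|b^k\|^2$. The next lemma is the fixing argument of Refs. 1–2, applied to $p^k$.

**Lemma 3.1.** Suppose $X_k\ne\emptyset$.

(a) If $\nabla_k=\Delta_k$, then $p^k=\Pi(x^k)$.

(b) At a lower iteration, $p^k=\Pi(x^k-tb^k)$ for some $t>0$. Moreover, $p^k=l$ on $F_k$, $p^k\le x^k$ on $I_{k+1}$, and $I_{k+1}\neq\emptyset$.

(c) At an upper iteration, the same holds with $t<0$, $p^k=u$ on $F_k$, and $p^k\ge x^k$ on $I_{k+1}$.

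**Proof.** Apply Fact 2.1 to the free variables. The function $b^T\Pi(x^k-tb^k)$ is nonincreasing in $t$ and equals $r+\nabla_k-\Delta_k$ at $t=0$. This gives (a), the sign of $t$, and the componentwise relations. Finally, $b^T(p^k-x^k)=0$, and the terms indexed by $F_k$ have a nonzero sum. Hence $F_k\ne I_k$. □

In particular, $p^k\in X_{k+1}$ at each nonfinal iteration. By induction, the algorithm stops at some iteration $K\le n$ with the feasible point $\bar x=p^K$.

We next split each step into a Euclidean part and an error. Let $V_k:=A_k-x^k$ for $k\le K$, and set $V_{K+1}:=\{0\}$ and $x^{K+1}:=\bar x$. Write
$$\delta_k:=x^{k+1}-x^k=h_k+g_k,\qquad h_k\in V_k\cap V_{k+1}^\perp,\quad g_k\in V_{k+1}.$$
For $k<K$, let $v_k$ agree with $\delta_k$ on $F_k$ and vanish elsewhere. Then

$$h_k=v_k-s_kb^{k+1},\qquad s_k:=b^Tv_k/q_{k+1},\qquad \|h_k\|^2=\|v_k\|^2+s_k^2q_{k+1}. \tag{4}$$

Here $s_k=\nabla_k/q_{k+1}$ at a lower iteration and $s_k=-\Delta_k/q_{k+1}$ at an upper one. These are the multiplier increments of Ref. 1, Eq. (23).

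By Step 1, $\delta_k$ is $Q$-orthogonal to $V_{k+1}$. So the $\delta_k$ are mutually $Q$-orthogonal, while the $h_k$ are mutually orthogonal. Also $\|h_k\|\le\|\delta_k\|$ and $\|\delta_k\|_Q\le\|h_k\|_Q$. With (3), these facts give, for every set $J$ of iterations,

$$\kappa^{-1/2}\Big\|\sum_{k\in J}h_k\Big\|\le\Big\|\sum_{k\in J}\delta_k\Big\|\le\kappa^{1/2}\Big\|\sum_{k\in J}h_k\Big\|. \tag{5}$$

We measure the accumulated loss by
$$E_k:=\Big(d_k^2+\sum_{j<k}\|h_j\|^2\Big)^{1/2}.$$
Thus $E_1=d_1$ and $E_K^2=\sum_{k\le K}\|h_k\|^2$.

**Lemma 3.2.** (a) If $d_1=0$, then $R=1$. Otherwise $R\le\sqrt\kappa\,E_K/d_1$.

(b) For $k<K$, we have $\|h_k\|\le E_k$ and
$$\|p^{k+1}-p^k\|\le\|g_k\|\le\varepsilon\|h_k\|,\qquad E_{k+1}\le E_k+\varepsilon\|h_k\|\le\kappa E_k.$$

**Proof.** (a) If $d_1=0$, then $\bar x=x^1=x^*$. Otherwise, use the identity $\|z-c\|_Q^2=\|z-x^1\|_Q^2+\|x^1-c\|_Q^2$ on $A_1$ to get
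$$R^2\le\frac{\|\bar x-x^1\|_Q^2}{\|x^*-x^1\|_Q^2}\le\frac{\sum_k\|h_k\|_Q^2}{\kappa^{-1/2}d_1^2}\le\frac{\kappa E_K^2}{d_1^2}.$$

(b) Since $g_k^TQ\delta_k=0=g_k^Th_k$, we have $g_k^TQg_k=-g_k^T(Q-\kappa^{-1/2}I)h_k$. By (3), $\|g_k\|\le\varepsilon\|h_k\|$.

The point $x^k+h_k=x^{k+1}-g_k$ is the Euclidean projection of $x^k$ onto $A_{k+1}$. Since $p^k\in X_{k+1}\subseteq X_k$, its projection onto $X_{k+1}$ is $p^k$, at distance $(d_k^2-\|h_k\|^2)^{1/2}$. In particular, $\|h_k\|\le d_k\le E_k$. Projections and distance functions are nonexpansive, so
$$\|p^{k+1}-p^k\|\le\|g_k\|,\qquad d_{k+1}\le(d_k^2-\|h_k\|^2)^{1/2}+\|g_k\|.$$
The triangle inequality in $\mathbb R^2$ now gives $E_{k+1}\le E_k+\|g_k\|$. □

## 4 Upper Bounds on the Ratio

We first bound the loss incurred while the algorithm keeps fixing on one side. We then show that, soon after it changes sides, the iterate is close to feasibility.

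Call an iteration $k<K$ *large* if $q_{k+1}<\frac{24}{25}q_k$. Let $B$ be an upper bound on the number of large iterations. We may always take $B=n$. If $b=\mathbf 1$, then $q_1=n$ and $q_K\ge1$, so we may take $B=25\log n$.

**Lemma 4.1.** Let $\kappa\le6/5$. If iterations $k-1$ and $k$ are both lower and $k$ is not large, then $\|h_k\|\le\frac12\|h_{k-1}\|$.

**Proof.** On $F_k$ we have $x^{k-1}>l$, and hence
$$0\le v_k\le x^{k-1}-x^k=s_{k-1}b-g_{k-1}.$$
By (4) and Lemma 3.2,
$$\|v_k\|\le\tfrac15s_{k-1}\sqrt{q_k}+\varepsilon\|h_{k-1}\|\le\tfrac25\|h_{k-1}\|.$$
The Cauchy–Schwarz inequality in (4) gives $\|h_k\|^2\le\|v_k\|^2q_k/q_{k+1}\le\frac16\|h_{k-1}\|^2$. □

For an integer $M\ge1$, define

$$\theta:=\tfrac12\sqrt\kappa\,\log\kappa\,\big[2+\pi^{-1}\log(M(B+2))\big]+2^{2-M}. \tag{6}$$

**Lemma 4.2.** Let $\kappa\le6/5$, $\theta<\pi/2$ and $j\le K$. If iterations $1,\dots,j$ include no upper iteration, or no lower iteration, then $E_j\le\sqrt\kappa\,d_1\sec\theta$.

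**Proof.** By symmetry, assume that none of them is upper. We may also assume $E_j>0$. Within this proof, redefine $\delta_j:=h_j:=p^j-x^j\in V_j$ and $V_{j+1}:=\{0\}$. The orthogonality relations and (5) remain valid for indices up to $j$. Put
$$h:=\sum_{k\le j}h_k,\qquad y:=\sum_{k\le j}\delta_k=p^j-x^1.$$
Then $\|h\|=E_j$.

Let $w:=p^1-p^j$. We have $b^Tw=0$, and $w\ge0$ outside $I_j$. For $k<j$, (4) gives
$$h_k^Tw=v_k^Tw+s_k(b-b^{k+1})^Tw\ge0.$$
By Lemma 3.1, $p^j=\Pi(x^j-tb^j)$ with $t\ge0$. The projection inequality for the box therefore gives
$$h_j^Tw=[p^j-(x^j-tb^j)]^Tw+t(b-b^j)^Tw\ge0.$$
Summing these inequalities, we get $h^Ty\le h^T(p^1-x^1)\le\|h\|d_1$. Thus

$$d_1\ge\|y\|\cos\angle(h,y). \tag{7}$$

Since $\|y\|\ge E_j/\sqrt\kappa$ by (5), it remains to prove $\angle(h,y)\le\theta$.

Let $J$ consist of $j$ and those $k<j$ for which $\{k-M+1,\dots,k\}$ contains $1$ or a large iteration. Then $|J|\le M(B+2)$. For $k<j$ outside $J$, Lemma 4.1 gives $\|h_k\|\le2^{-M}\|h_{k-M}\|$. Let $h_J$ and $y_J$ be the sums of $h_k$ and $\delta_k$ over $J$. By orthogonality and (5),
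$$\|h-h_J\|\le2^{-M}\|h\|,\qquad\|y-y_J\|\le\kappa2^{-M}\|y\|.$$
Hence
$$\angle(h,h_J)+\angle(y,y_J)\le\arcsin2^{-M}+\arcsin(\kappa2^{-M})\le2^{2-M}.$$
Finally, Lemma 2.2 applies to $h_J$ and $y_J$, with the chain formed by $\mathbb R^n$ and the spaces $V_{k+1}$, $k\in J$. It bounds $\angle(h_J,y_J)$ by the first term of (6). □

**Lemma 4.3.** Suppose that one of the iterations $j$, $j+1$ is lower and the other is upper. For $j+2\le k<K$,
$$d_k\le(\|h_j\|\,\|h_k\|)^{1/2}+3\eta,\qquad\text{where }\eta:=\sum_{i=j}^{k-1}\|g_i\|.$$

**Proof.** By symmetry, let $j$ be lower. Split $w:=p^k-x^k\in V_k$ into its positive and negative parts, $w=w_+-w_-$. Lemma 3.1 shows that
$$b^Tw_+=b^Tw_-=\max\{\nabla_k,\Delta_k\}=|s_k|q_{k+1}=:\nu.$$
On $I_k$, the same lemma gives $p^j\le x^j$ and $p^{j+1}\ge x^{j+1}$. Also $x^{i+1}-x^i=-s_ib+g_i$ on $I_k$ for every $i<k$. With $\sigma:=s_j+\dots+s_{k-1}$, it follows that
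$$(\sigma-s_j)b+e''\le w\le\sigma b+e'\quad\text{on }I_k,$$
where
$$e':=p^k-p^j-\sum_{i=j}^{k-1}g_i,\qquad e'':=p^k-p^{j+1}-\sum_{i=j+1}^{k-1}g_i.$$
Both vectors have norm at most $2\eta$ by Lemma 3.2. Consequently,
$$d_k^2=w_+^Tw-w_-^Tw\le s_j\nu+2\eta(\|w_+\|+\|w_-\|)\le s_j\nu+3\eta d_k.$$
By (4) and $q_{k+1}\le q_{j+1}$, we have $s_j\nu\le\|h_j\|\|h_k\|$. Solving the quadratic inequality completes the proof. □

These lemmas combine into a bound for the whole algorithm.

**Theorem 4.1.** Assume (3) with $\kappa\le6/5$, and suppose there are at most $B$ large iterations. Let $M\ge1$ be an integer for which $\theta<\pi/2$ in (6), and put
$$\Gamma:=\kappa^{M+3}\sec\theta,\qquad\beta:=M^{-1/4}+3(M+1)\varepsilon.$$
If $\Gamma\beta<1$, then $R\le\sqrt\kappa\,C$, where $C:=\Gamma(1-\Gamma^2\beta^2)^{-1/2}$.

**Proof.** By Lemma 3.2(a), it suffices to prove $E_K\le Cd_1$. We use induction on $K$, with $\kappa$, $B$ and $M$ fixed. If the algorithm never changes sides, Lemma 4.2 gives the claim. This covers $K=1$.

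Otherwise, let $j$ be the first index such that iterations $j$ and $j+1$ fix on opposite sides. Lemmas 4.2 and 3.2(b) give
$$E_k\le\Gamma d_1\quad\text{for } j\le k\le\min\{K,j+M+2\}.$$
So we may assume $K>j+M+2$. Then $\sum_{i\le j+M+1}\|h_i\|^2\le\Gamma^2d_1^2$. Hence some $k\in\{j+2,\dots,j+M+1\}$ has $\|h_k\|\le\Gamma d_1/\sqrt M$. For this $k$, Lemma 4.3 yields $d_k\le\beta\Gamma d_1$.

Iterations $k,\dots,K$ form a shorter run of the algorithm on the problem in the variables $I_k$. Its Hessian is a principal submatrix of $Q$, so it satisfies (3). That run also has at most $B$ large iterations. By induction, $\sum_{i\ge k}\|h_i\|^2\le C^2d_k^2$. Therefore
$$E_K^2\le\Gamma^2(1+C^2\beta^2)d_1^2=C^2d_1^2.\qquad\square$$

## 5 Worst-Case Examples

### 5.1 Problems Generated by an Analytic Function

Our examples fix two variables per iteration. One has a large weight and keeps the process going. The other violates its bound only slightly, although it may have started far inside it. We encode the pair as the real and imaginary parts of a complex number.

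**Lemma 5.1.** Let $\varphi(z)=\sum_j\varphi_jz^j$ be analytic in the unit disc, with $e^{-\alpha}\le|\varphi|\le e^\alpha$ there and $|\varphi_0|=1$. Let $m\ge1$ and $\rho\ge2$ be integers, let $\mu\ge1$, and put $S_j:=\sum_{k\le j}\varphi_k\mu^{-k}$. Suppose that

$$\operatorname{Re}S_0>0>\operatorname{Im}S_0, \tag{8a}$$
$$\operatorname{Im}S_j>0\quad\text{and}\quad 0<\mu\operatorname{Re}S_j<\rho\operatorname{Re}S_{j-1}\qquad(1\le j<m). \tag{8b}$$

Then:

(a) There is a problem with $2m+1$ variables, $l=0$ and $u=\infty$ for which

$$\operatorname{cond}(Q)\le e^{4\alpha}\Big(\frac{\rho+1}{\rho-1}\Big)^2,\qquad R^2\ge\frac{e^{-2\alpha}\sum_{j=0}^{m-1}\mu^{2j}}{1+\sum_{j=0}^{m-1}\mu^{2j}(\operatorname{Re}S_j)^2}. \tag{9}$$

(b) There is a problem satisfying (9) with $b=\mathbf 1$, $l=0$, $u=\infty$ and at most $2m^2\rho^{2m+2}$ variables.

**Proof.** (a) Let $T$ be the $m\times m$ lower triangular matrix with entries $T_{jk}=\varphi_{j-k}$. It acts by multiplying a power series by $\varphi$ and truncating, and $T^{-1}$ does the same with $1/\varphi$. Parseval's identity gives $\|T\|,\|T^{-1}\|\le e^\alpha$.

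For $1\le k\le m+1$, define
$$Z_k:=\{\zeta\in\mathbb C^m:\zeta_1=\dots=\zeta_{k-1}=0\},\qquad a^k:=(0,\dots,0,\mu^k,\dots,\mu^m)\in Z_k,$$
and let $\zeta^k:=Ta^k$. Since $TZ_k=Z_k$, the point $\zeta^k$ minimizes $\|T^{-1}(\zeta-\zeta^1)\|$ on $Z_k$. Its remaining components are

$$\zeta^k_j=\mu^jS_{j-k}\qquad(k\le j\le m). \tag{10}$$

The variables of the problem are $x=(z_0,\dots,z_m,y_1,\dots,y_m)$. Give $z_j$ the weight $m\rho^{m-j+1}$ and each $y_j$ the weight $1$. Let $r:=1+\max_k\sum_j|\zeta_j^k|$. For $\zeta=\xi+\mathrm iy$ with $\xi,y\in\mathbb R^m$, define $\Psi(\zeta):=(z,y)$ by

$$z_j:=\xi_j-\xi_{j+1}/\rho\quad(0\le j<m),\qquad z_m:=\xi_m+\frac{r-\sum_jy_j}{m\rho}, \tag{11}$$

where $\xi_0:=0$. The weighted sum telescopes, so $b^T\Psi(\zeta)=r$. The linear part of $\Psi$ differs from the isometry $(\xi,y)\mapsto(0,\xi,y)$ by an operator of norm at most $1/\rho$. Thus $\Psi$ is an affine bijection onto the hyperplane (1b).

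Define the symmetric matrix $Q$ by
$$Qb=b,\qquad\|\Psi(\zeta)-\Psi(\zeta')\|_Q=\|T^{-1}(\zeta-\zeta')\|.$$
Its eigenvalues lie in the interval $[e^{-2\alpha}(1+1/\rho)^{-2},\,e^{2\alpha}(1-1/\rho)^{-2}]$, which contains $1$. This proves the first inequality in (9). Set $c:=\Psi(\zeta^1)$.

We claim that the variables fixed before iteration $k$ are $z_0,\dots,z_{k-2}$ and $y_1,\dots,y_{k-1}$. This holds for $k=1$. If it holds for some $k\le m$, then $A_k=\Psi(Z_k)$ by (11), so $x^k=\Psi(\zeta^k)$. At this point, (8), (10) and (11) give
$$z_{k-1}=-\mu^k\operatorname{Re}S_0/\rho<0,\qquad y_k=\mu^k\operatorname{Im}S_0<0,$$
$$z_j=\mu^j\big(\operatorname{Re}S_{j-k}-\mu\operatorname{Re}S_{j-k+1}/\rho\big)>0\qquad(k\le j<m).$$
Also $y_j>0$ for $j>k$, and $z_m>0$ by the choice of $r$. Hence exactly $z_{k-1}$ and $y_k$ are fixed, which proves the claim. At iteration $m+1$, the only free variable is $z_m=r/(m\rho)>0$. The output is $\bar x=\Psi(0)$, and $\|\bar x-c\|_Q=\|a^1\|$.

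Now let $\zeta':=\mathrm i(\operatorname{Im}\zeta^1)_+$. The point $\Psi(\zeta')$ is feasible. Only the first component of $\operatorname{Im}\zeta^1$ is negative, so
$$\|x^*-c\|_Q^2\le e^{2\alpha}\|\zeta^1-\zeta'\|^2\le e^{2\alpha}\mu^2\Big(1+\sum_{j=0}^{m-1}\mu^{2j}(\operatorname{Re}S_j)^2\Big).$$
This proves the second inequality in (9).

(b) The weights $b_i$ above are integers. Let $\Lambda$ be the linear isometry that replaces each coordinate $x_i$ by $b_i^2$ copies of $x_i/b_i$. Its target has dimension $\sum_ib_i^2\le2m^2\rho^{2m+2}$, and $\Lambda b=\mathbf 1$.

Take the Hessian $\Lambda Q\Lambda^T+I-\Lambda\Lambda^T$, the center $\Lambda c$ and the same $r$. The only possible new eigenvalue is $1$. The new objective and constraint are
$$f(\Lambda^Tx')+\tfrac12\|x'-\Lambda\Lambda^Tx'\|^2,\qquad b^T\Lambda^Tx'=r.$$
Both $\Lambda$ and $\Lambda^T$ preserve nonnegativity, so the solution is $\Lambda x^*$. By induction, all copies of a variable are fixed together and the iterates are $\Lambda x^k$. The ratio is therefore unchanged. □

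We shall use $(1-z)^{-\mathrm i\gamma}$, a classical function with nearly constant modulus and unbounded argument. Its logarithm has the coefficients $\mathrm i\gamma/j$ familiar from the extremal examples for triangular truncation. For $0<\gamma\le1/10$, put

$$\psi:=\tfrac12\arctan\gamma,\qquad G(z):=e^{-\mathrm i\psi}(1-z)^{-\mathrm i\gamma}=\sum_jG_jz^j.$$

In the unit disc, $e^{-\pi\gamma/2}\le|G|\le e^{\pi\gamma/2}$. The binomial series for $G(z)/(1-z)$ gives

$$w_j:=\sum_{k\le j}G_k=e^{-\mathrm i\psi}\prod_{k=1}^j(1+\mathrm i\gamma/k),\qquad G_j=\mathrm i\gamma w_{j-1}/j\quad(j\ge1). \tag{12}$$

Hence

$$1\le|w_j|\le e^{\gamma^2},\qquad\arg w_j=-\psi+\sum_{k=1}^j\arctan(\gamma/k). \tag{13}$$

In particular, this argument is increasing in $j$. For $j\ge1$ it is positive and equals $\gamma\log j+O(\gamma)$, uniformly in $j$.

### 5.2 The Sharp Threshold

**Theorem 5.1.** Let $\kappa_n\ge1$ and $s\in[0,\infty]$, and let $\Phi$ be given by (2). As $n\to\infty$:

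(a) If $\log\kappa_n\log n\to s$, then $R(n,\kappa_n)$ and $R^+(n,\kappa_n)$ tend to $\Phi(s)$.

(b) If $\log\kappa_n\log\log n\to s$, then $R_{\mathbf 1}(n,\kappa_n)$ and $R_{\mathbf 1}^+(n,\kappa_n)$ tend to $\Phi(s)$.

**Proof.** For the upper bounds, assume $s<\pi^2$, so that $\kappa_n\to1$. Use Theorem 4.1 with $B=n$ in (a) and $B=25\log n$ in (b). For fixed, sufficiently large $M$,
$$\theta\to\theta_M:=\frac{s}{2\pi}+2^{2-M}<\frac\pi2,\qquad\Gamma\to\sec\theta_M,\qquad\beta\to M^{-1/4}<\cos\theta_M.$$
The upper limit of each worst-case ratio is thus at most $\sec\theta_M\,(1-M^{-1/2}\sec^2\theta_M)^{-1/2}$. This tends to $\Phi(s)$ as $M\to\infty$.

For the lower bounds, assume $s>0$, since $R\ge1$ always. Fix $0<\vartheta<\min\{\pi/2,\,s/(2\pi)\}$. In Lemma 5.1, take
$$\varphi=G,\qquad\gamma=\vartheta/\log m,\qquad\alpha=\pi\gamma/2,\qquad\mu=1,\qquad\rho=m.$$
Then $S_j=w_j$. By (13), for large $m$ all the numbers $\operatorname{Re}S_j$ with $j<m$ lie in $[\frac12\cos\vartheta,\,2]$, and the imaginary parts have the signs required in (8). So (8) holds.

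Moreover, $S_j\to e^{\mathrm i\vartheta}$ uniformly for $m/\log m\le j<m$. Therefore (9) gives
$$\log\operatorname{cond}(Q)\le\frac{2\pi\vartheta+o(1)}{\log m},\qquad R\ge\sec\vartheta-o(1).$$

For (a), choose $m=\lfloor(n-1)/2\rfloor$. For (b), choose $m=\lfloor\log n/(4\log\log n)\rfloor$; then $2m^{2m+4}\le n$ for large $n$, and $\log m\sim\log\log n$. In both cases, $2\pi\vartheta<s$ implies $\operatorname{cond}(Q)\le\kappa_n$ for large $n$. The lower limit of each worst-case ratio is thus at least $\sec\vartheta$. Let $\vartheta$ increase to $\min\{\pi/2,\,s/(2\pi)\}$. □

### 5.3 A Fixed Condition Number

Once the argument in (13) passes $\pi/2$, the construction can be made to amplify its own errors.

**Theorem 5.2.** For every $\kappa>1$ there is $c_\kappa>0$ such that, for all sufficiently large $n$:

(a) $e^{c_\kappa n}\le R^+(n,\kappa)\le R(n,\kappa)\le\kappa^n$.

(b) $R_{\mathbf 1}^+(n,\kappa)\ge n^{c_\kappa}$. If $\kappa\le6/5$, then also $R_{\mathbf 1}^+(n,\kappa)\le2n^{50(\kappa-1)}$.

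**Proof.** The upper bound in (a) follows from Lemma 3.2 and $K\le n$.

For the upper bound in (b), all nonfinal iterations are lower. Split them into segments, starting a segment at iteration $1$ and at each large iteration. There are at most $1+25\log n$ segments. By Lemma 4.1, the sum of the norms $\|h_i\|$ over a segment starting at $k$ is at most $2\|h_k\|\le2E_k$. By Lemma 3.2, each segment multiplies $E$ by at most $1+2\varepsilon$. Hence
$$R\le\sqrt\kappa\,(1+2\varepsilon)^{1+25\log n}\le2n^{50\varepsilon}.$$

For the lower bounds, let $N$ be the first index at which the argument in (13) exceeds $\pi/2$. Put $\varphi(z):=\sum_{j\le N}G_jz^j$ and $\tau:=1-1/N$. Since $|G_j|\le2\gamma/j$ for $j\ge1$, we have in the unit disc
$$|\varphi(z)-G(\tau z)|\le\sum_{j=1}^N\frac{2\gamma}j(1-\tau^j)+\sum_{j>N}\frac{2\gamma}j\tau^j\le4\gamma.$$
Thus $e^{-\pi\gamma/2}-4\gamma\le|\varphi|\le e^{\pi\gamma/2}+4\gamma$, and we may take $\alpha\to0$ as $\gamma\to0$. Fix $\gamma$ so small and $\rho\ge4$ so large that the bound on $\operatorname{cond}(Q)$ in (9) is at most $\kappa$. The numbers $\gamma$, $\alpha$, $\rho$ and $N$ now depend only on $\kappa$.

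For $0\le t\le\frac12$ we have $\operatorname{Re}\varphi(t)\ge\cos\psi-2\gamma>0$, whereas $\operatorname{Re}\varphi(1)=\operatorname{Re}w_N<0$. So the first positive zero $t_0$ of $\operatorname{Re}\varphi$ lies in $(\frac12,1)$. Given $m$, choose $t\in(\frac12,t_0)$ with
$$0<\operatorname{Re}\varphi(t)\le2^{-m},$$
and let $\mu:=1/t<2$.

We check (8). Condition (8a) holds because $S_0=e^{-\mathrm i\psi}$. Next,
$$S_1=e^{-\mathrm i\psi}(1+\mathrm i\gamma t).$$
Since $\tan\psi<\gamma/2$, this gives $\operatorname{Im}S_1>0$ and $\operatorname{Re}S_1\le2\operatorname{Re}S_0$. By (12) and the choice of $N$, we have $\operatorname{Re}G_j\le0\le\operatorname{Im}G_j$ for $2\le j\le N$. Thus, for $j\ge1$, the sequence $\operatorname{Im}S_j$ is nondecreasing and $\operatorname{Re}S_j$ is nonincreasing. The latter equals $\operatorname{Re}\varphi(t)>0$ for $j\ge N$. As $\mu<2$ and $\rho\ge4$, (8b) follows.

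In the denominator of (9), the terms with $j<N$ sum to at most $N4^{N+1}$, and those with $j\ge N$ sum to at most $1$. The numerator is at least $e^{-2\alpha}t_0^{-2(m-1)}$. Hence $R\ge c't_0^{-m}$, where $c'>0$ and $t_0<1$ depend only on $\kappa$.

Take $m=\lfloor(n-1)/2\rfloor$ in Lemma 5.1(a), and $m=\lfloor\log n/(4\log\rho)\rfloor$ in Lemma 5.1(b). For large $n$, both problems have at most $n$ variables, and the two lower bounds follow. □

## 6 Relations with Other Methods

### 6.1 Other Fixing Rules

Section 5 of Ref. 1 relates the methods of Bitran and Hax, Michelot, Ventura, and Robinson, Jiang and Lerme (Refs. 2 and 4–6) to Algorithm 3.1. They differ in their treatment of free variables lying exactly at a bound, and of the case $\nabla_k=\Delta_k>0$.

Neither event occurs in Lemma 5.1. All these rules therefore produce the same iterates on our examples when their subproblems are solved with the Hessian $Q$. The lower bounds of Theorems 5.1–5.2 apply to each of them. Since the signs of the free variables are strict, the same variables are also fixed after small perturbations of $Q$, $c$, $b$ and $r$.

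### 6.2 Discarding the Nonseparable Part

Suppose $D\preceq Q\preceq\kappa D$, and let $x^D$ solve P with $D$ in place of $Q$. Kiwiel's algorithm finds $x^D$ exactly, and
$$\|x^D-c\|_Q^2\le\kappa\|x^D-c\|_D^2\le\kappa\|x^*-c\|_D^2\le\kappa\|x^*-c\|_Q^2.$$
Our examples are thus easy to approximate. The loss is caused by combining permanent fixing with subproblems that use the true Hessian.

### 6.3 The Role of the Knapsack Constraint

Drop (1b), let $l=0$ and $u=\infty$, and keep fixing all nonpositive free variables until the iterate is feasible. Under (3), the decomposition of Section 3 then has $h_k=v_k$ and $\|v_1\|=d_1$. On $F_k$, $k\ge2$, we have $0\le v_k\le-g_{k-1}$, so $\|v_k\|\le\varepsilon\|v_{k-1}\|$. For $\kappa<2$, the proof of Lemma 3.2(a) gives
$$R\le\sqrt{\kappa/(1-\varepsilon^2)}=(2-\kappa)^{-1/2}$$
in every dimension. For such $\kappa$, adding the single equality (1b) changes the worst-case ratio from bounded to exponential.

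The exponential examples use weights spread over an exponential range. Theorems 5.1(b) and 5.2(b) show how much of the effect survives with equal weights. These are worst-case statements, and we make no claim about typical data.
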